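# Estimating Sparse Precision Matrix without Knowing the Loss: Optimal Rates and the Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a precision matrix is often put to several uses, each with its own measure of error. This paper determines how much is lost by not knowing that measure in advance. Consider $p\times p$ Gaussian precision matrices with effectively $k$ nonzero entries per row. Over all operator norms induced by absolute vector norms, the smallest worst-case ratio of an estimator's maximum risk to the minimax risk is of exact order $\log p$. Over all norms invariant under sign changes of rows and columns, it is of exact order $k\log p$. One multiscale constrained $\ell_1$ minimization estimator attains both orders. The ACLIME estimator attains the second, but its ratio is at least of order $k$ already for operator norms.

A main ingredient is a formula that gives the minimax risk under each such operator norm within a factor $\log p$. It yields explicit rates for all $\ell_u\to\ell_v$ norms and shows that ACLIME, which is optimal for $u=v$, is polynomially suboptimal whenever $1<u<v<\infty$.

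## 1 Introduction

The precision matrix enters graphical modeling, discriminant analysis and portfolio selection, and these applications call for different losses. Edge selection depends on individual entries. A discriminant direction or a portfolio is the image $\Omega y$ of a vector, so the relevant loss is an operator norm, determined by what is known about $y$ and by how its image is measured. Changing the units of the variables replaces any of these losses by a weighted version.

Many estimators of sparse precision matrices have been analyzed, including those of Yuan (2010), Cai, Liu and Luo (2011), Sun and Zhang (2013), and Liu and Wang (2017). Cai, Liu and Zhou (2016), henceforth CLZ, found the minimax rates under the matrix $\ell_w$ norms and the Frobenius norm. They showed that a single estimator, ACLIME, attains all of them. Ren, Sun, Zhang and Zhou (2015) obtained the optimal rates for individual entries.

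The result of CLZ raises a question that appears not to have been studied: how far does adaptation to the loss extend? Their $\ell_w$ losses all have the same rate. Once the rates differ, it is not clear that one estimator can serve every loss. We determine the cost of doing so for two large families of losses.

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors and let $\Omega=\Sigma^{-1}$. For $0\le q<1$, the parameter space of CLZ is

$$
\mathcal G=\mathcal G_q(c_{n,p},M)=\Big\{\Omega\succ0:\ \max_j\sum_i|\omega_{ij}|^q\le c_{n,p},\ \ \|\Omega\|_1\le M,\ \ \frac{\lambda_{\max}(\Omega)}{\lambda_{\min}(\Omega)}\le M_1\Big\}.
$$

Here $\|\cdot\|_1$ is the largest absolute column sum, $M=M_{n,p}$ may vary with $n$ and $p$, and $M_1>1$ is fixed. Define the noise level and the effective sparsity by

$$
\tau=\sqrt{\log p/n},\qquad k=\lfloor c_{n,p}(M\tau)^{-q}\rfloor .
$$

For $q=0$, $k$ is the permitted number of nonzero entries per row. We assume throughout that $n\ge4$ and that, for a fixed $\beta>1$,

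$$
p\ge n^\beta,\qquad c_{n,p}\ge 2M^q,\qquad 2\le k\le \sqrt n/\log p. \tag{1}
$$

The second condition leaves room for a diagonal of order $M$. The upper bound on $k$ is weaker than the condition $k=o(\sqrt n(\log p)^{-3/2})$ of CLZ. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$ and $M_1$.

Let $\mathcal N_{\rm sign}$ be the family of nonzero seminorms $N$ on $p\times p$ matrices that are unchanged when any row or column is multiplied by $-1$. We call them norms for brevity. The subfamily $\mathcal N_{\rm op}$ of *operator norms* consists of those of the form

$$
N(A)=\sup\{x^TAy:\ x\in K_1,\ y\in K_2\}, \tag{2}
$$

where $K_1,K_2\subset\mathbb R^p$ are bounded and closed under sign changes of coordinates. It contains the $\ell_u\to\ell_v$ norms, their diagonally weighted versions, sparse spectral norms and the absolute values of single entries. Put

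$$
R_N(\hat\Omega)=\sup_{\mu,\ \Omega\in\mathcal G}\mathbb E\,N^2(\hat\Omega-\Omega),\qquad R_N^*=\inf_{\hat\Omega}R_N(\hat\Omega).
$$

The estimator in $R_N^*$ may be tailored to $N$. Our main result compares it with estimators that may not.

**Theorem 1.** *Under condition (1),*

$$
\inf_{\hat\Omega}\sup_{N\in\mathcal N_{\rm op}}\frac{R_N(\hat\Omega)}{R_N^*}\asymp\log p,
\qquad
\inf_{\hat\Omega}\sup_{N\in\mathcal N_{\rm sign}}\frac{R_N(\hat\Omega)}{R_N^*}\asymp k\log p .
$$

*One estimator attains both orders.*

The proof also identifies the minimax risks. Let $\mathcal A_k$ be the set of matrices whose absolute row and column sums are at most $k$, and in which either all rows or all columns have Euclidean norm at most one. Define

$$
\phi_N=\max_{A\in\mathcal A_k}N(A).
$$

We show that every operator norm satisfies

$$
c\,M^2\phi_N^2\,\frac1n\ \le\ R_N^*\ \le\ C\,M^2\phi_N^2\,\frac{\log p}{n}. \tag{3}
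$$

A single entry attains the lower end, and the $\ell_w$ norms attain the upper end.

Families of matrix losses have been studied in other models. Ma and Wu (2015) treated unitarily invariant norms for unstructured and submatrix-sparse problems, and Klopp and Tsybakov (2015) treated entrywise losses for row-sparse mean matrices. The logarithm in Theorem 1 is akin to the trade-off between global and pointwise risk found by Cai, Low and Zhao (2007) in function estimation. Our estimator is polyhedral in the sense of Juditsky and Nemirovski (2020). Our lower bound for a fixed norm builds on the two-directional method of Cai and Zhou (2012), which by (3) is sharp within a logarithm for every operator norm.

Section 2 constructs the estimator and Section 3 bounds its risk. Section 4 gives the lower bounds and proves Theorem 1. Section 5 computes the rates for $\ell_u\to\ell_v$ norms and compares them with those of ACLIME. Section 6 discusses the results, and Section 7 contains the remaining proofs.

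## 2 Methodology

Write $|x|_w$ for the vector $\ell_w$ norm, $\|A\|_{u\to v}=\sup_{|y|_u\le1}|Ay|_v$ and $\|A\|_w=\|A\|_{w\to w}$. The largest absolute entry of $A$ is $|A|_\infty$, its Frobenius norm is $\|A\|_F$, and $\langle T,A\rangle=\operatorname{tr}(T^TA)$. A *line* of a matrix is a row or a column.

Let $\Sigma^*$ be the unbiased sample covariance matrix and let $U=\Sigma^*\Omega-I$. The analysis of CLIME (Cai, Liu and Luo, 2011) and of ACLIME rests on the identity

$$
A-\Omega=\Omega(\Sigma^*A-I)-U^TA, \tag{4}
$$

which converts entrywise bounds on residuals into entrywise bounds on errors. It does the same for any norm invariant under signed permutations and transposition. We use it with a much stronger norm than $|\cdot|_\infty$.

A *dictionary* is a sequence of sets $\mathcal T_1,\dots,\mathcal T_{2p}$ of matrices with Frobenius norm at most one, such that:

- $\mathcal T_1=\{\pm e_ie_j^T\}$, and $\mathcal T_s$ has at most $p^{7s}$ elements;
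- each $\mathcal T_s$ is closed under transposition and under signed permutations of rows and of columns.

For $T\in\mathcal T_s$, let $T^\flat$ be obtained by setting to zero the singular values of $T$ that exceed $1/(\tau\sqrt s)$. Define

$$
g(A)=\max_s\max_{T\in\mathcal T_s}\frac{\langle T^\flat,A\rangle}{\sqrt s}.
$$

Since $\tau\le1$, we have $g(A)\ge|A|_\infty$. Nevertheless, the residual at the true parameter is still only of order $\tau$ in this norm.

**Lemma 1.** *There is a constant $\delta\ge1$, depending only on $M_1$, such that $\mathbb P(g(U)>\delta\tau)\le p^{-2}$ for every dictionary and every $\Omega\in\mathcal G$.*

Set $\lambda=\delta\tau$. The estimator is computed in two steps.

**Step 1: Pilot estimate.** Let the $j$th column of $\tilde\Omega$ minimize $|b|_1$ subject to $|\Sigma^*b-e_j|_\infty\le\lambda$.

**Step 2: Constrained symmetrization.** Let

$$
\hat\Omega\in\arg\min\{\|A-\tilde\Omega\|_1:\ A=A^T,\ g(\Sigma^*A-I)\le\lambda\}.
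$$

If a program is infeasible, set $\hat\Omega=0$. Step 1 is unsymmetrized CLIME. Without the constraint on $g$, Step 2 is the symmetrization of Yuan (2010).

It remains to choose the dictionary. For $2\le s\le2p$, let $\mathcal T_s$ consist of the matrices $V/\|V\|_F$, where $V\ne0$ has the form

$$
V_{ij}=\eta_i\zeta_j\,\max(f_i,h_j)\,(x_iy_j-a_i-b_j)_+ . \tag{5}
$$

Here $\eta_i,\zeta_j$ are signs, $f_i,h_j\in\{0,1\}$, and $x_i,y_j,a_i,b_j$ are multiples of $p^{-2}$ in $[0,1]$. At most $s$ of the $2p$ numbers $x_i,y_j$ may be nonzero. Such a matrix is determined by $s$ lines and their labels, so there are at most $\{8p(p^2+1)^2\}^s\le p^{7s}$ of them. We call the resulting estimator multiscale CLIME, or MCLIME.

**Remark 1.** MCLIME does not depend on $N$, $q$, $c_{n,p}$ or $M$. Step 2 is a linear program, but it has at least exponentially many constraints, so the estimator serves as a statistical benchmark. Computation is discussed in Section 6.

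## 3 Properties of MCLIME and Minimax Upper Bounds

The first result holds on a single event for all losses.

**Theorem 2.** *For every $\Omega\in\mathcal G$, with probability at least $1-p^{-2}$, MCLIME satisfies*

$$
N(\hat\Omega-\Omega)\le
\begin{cases}
CM\tau\,\phi_N&\text{for all }N\in\mathcal N_{\rm op},\\
CM\tau\sqrt k\,\phi_N&\text{for all }N\in\mathcal N_{\rm sign}.
\end{cases}
$$

For bounds in expectation we *truncate* the estimator, replacing it by zero if $\|\hat\Omega\|_1>3M$.

**Theorem 3.** *Truncated MCLIME satisfies $R_N(\hat\Omega)\le CM^2\tau^2\phi_N^2$ for all $N\in\mathcal N_{\rm op}$, and $R_N(\hat\Omega)\le CM^2\tau^2k\phi_N^2$ for all $N\in\mathcal N_{\rm sign}$.*

Both theorems follow from two deterministic lemmas.

**Lemma 2.** *For any dictionary and any $\Omega\in\mathcal G$, on the event $g(U)\le\lambda$,*

$$
\|\hat\Omega\|_1\le3M,\qquad g(\hat\Omega-\Omega)\le4M\lambda,\qquad\|\hat\Omega-\Omega\|_1\le32Mk\lambda .
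$$

**Lemma 3.** *Suppose that the absolute line sums of $A$ are at most $k$, and that $\langle T,A\rangle\le\sqrt s$ for all $s\ge1$ and all $T\in\mathcal T_s$ in the MCLIME dictionary. Then $N(A)\le12\phi_N$ for every $N\in\mathcal N_{\rm op}$.*

The rows of $A$ in Lemma 3 may have Euclidean norm as large as $\sqrt k$. The lemma says that no operator norm can exploit this.

**Remark 2.** A matrix with entries bounded by one and absolute line sums bounded by $k$ belongs to $\sqrt k\,\mathcal A_k$. Hence, for symmetric $\Delta$ and $N\in\mathcal N_{\rm sign}$,

$$
N(\Delta)\le\sqrt k\,\phi_N\max\{|\Delta|_\infty,\ \|\Delta\|_1/k\}. \tag{6}
$$

The second bound of Theorem 3 therefore holds for any symmetric estimator whose maximum risk is $O(M^2\tau^2)$ under $|\cdot|_\infty$ and $O(M^2k^2\tau^2)$ under $\|\cdot\|_1$. CLZ give these two bounds for ACLIME in their Remark 4, under the conditions of their Theorem 3.

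## 4 Minimax Lower Bounds

We first bound the risk of estimators that know the loss.

**Theorem 4.** *Let $N\in\mathcal N_{\rm sign}$ and $1/p\le\theta\le1$. Suppose that all rows, or all columns, of $A\in\mathcal A_k$ have Euclidean norm at most $\theta$. Then*

$$
R_N^*\ge c\,M^2N^2(A)\,\frac{\log(e/\theta)}{n}.
$$

*In particular, $R_N^*\ge cM^2\phi_N^2/n$.*

Together with Theorem 3, this gives (3). Taking every entry of $A$ equal to $k/p$ recovers the $\ell_w$ lower bound of CLZ under condition (1).

### 4.1 A General Technical Tool

The two-directional method switches each row on or off and hides its support in a mixture. To treat arbitrary norms we need a version with unequal weights and unequal edge probabilities.

**Lemma 4.** *Let $\gamma$ be uniform on $\{0,1\}$ and let $b$ be an independent random binary vector. Suppose the data have positive density $f_{\gamma b}$. Let $b'$ be an independent copy of $b$, and assume that*

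$$
\mathbb E\Big[\int\frac{f_bf_{b'}}{f_0}\ \Big|\ b_j=1\Big]\le2\qquad\text{whenever }\mathbb P(b_j=1)>0. \tag{7}
$$

*Then $\mathbb E|\hat\psi-\gamma\,t^Tb|\ge\frac16\,t^T\mathbb Eb$ for every nonnegative vector $t$ and every estimator $\hat\psi$.*

Our priors have $\mu=0$ and are built as follows. Put $m=\lfloor k/2\rfloor\ge k/3$. Fix $0<\kappa\le1/8$ with $(1+\kappa)/(1-\kappa)\le M_1$ and $3\kappa^2\le1-1/\beta$. Let $B$ be supported on $S\times S^c$ for some $S\subset\{1,\dots,p\}$, with entries in $\{0,\pm1\}$ and at most $m$ nonzero entries per line. For $0<\epsilon\le2\kappa\tau$, define

$$
\Omega(B)=\frac M2\{I+\epsilon(B+B^T)\}.
$$

Since $\epsilon m\le\kappa$, this matrix is positive definite, has condition number at most $M_1$, and has $\ell_1$ norm at most $M$. Also $\sum_i|\omega_{ij}|^q\le M^q+m(M\tau)^q\le c_{n,p}$. Thus $\Omega(B)\in\mathcal G$.

Let $\pi$ be a matrix supported on $S\times S^c$, with entries in $[0,1/2]$ and line sums at most $m/4$. Write $\Lambda\sim Q_\pi$ for a matrix of independent Bernoulli$(\pi_{ij})$ variables, conditioned on having at most $m$ ones per line.

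Given all other entries, $\Lambda_{ij}$ is zero if its row or column already contains $m$ ones, and is Bernoulli$(\pi_{ij})$ otherwise. Hence $\mathbb E\Lambda_{ij}\le\pi_{ij}$. By Markov's inequality, each of the two obstructions then has probability at most $1/4$, so

$$
\mathbb E\Lambda_{ij}\ge\pi_{ij}/2. \tag{8}
$$

### 4.2 Lower Bound for a Given Norm

**Proof of Theorem 4.** By transposition we may assume that the rows of $A$ have norm at most $\theta$.

**Step 1: Reducing the loss to a sum over rows.** By the Hahn–Banach theorem there is a matrix $T$ with $\langle T,A\rangle=N(A)$ and $\langle T,\cdot\rangle\le N(\cdot)$. Averaging over sign changes shows that $N$ does not increase when a matrix is restricted to a rectangle or to its diagonal. Choosing the row signs then gives, for every $\Delta$ and $S$,

$$
N(\Delta)\ge\sum_{i\in S}\Big|\sum_{j\notin S}T_{ij}\Delta_{ij}\Big|,\qquad
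N(\Delta)\ge\sum_i|T_{ii}\Delta_{ii}|. \tag{9}
$$

By considering a uniformly random subset, we can fix $S$ such that

$$
\sum_{S\times S^c}|T_{ij}A_{ij}|\ge\frac14\sum_{i\ne j}|T_{ij}A_{ij}| .
$$

**Step 2: Constructing the prior.** Put $\epsilon=\kappa\sqrt{\log(e/\theta)/n}\le\sqrt2\kappa\tau$, and let $\pi_{ij}=|A_{ij}|/12$ on $S\times S^c$. Draw $\Lambda\sim Q_\pi$ and independent uniform bits $\gamma_i$. The parameter is $\Omega(B)$, where

$$
B_{ij}=\gamma_i\operatorname{sgn}(T_{ij})\Lambda_{ij},\qquad \operatorname{sgn}(0)=1 .
$$

**Lemma 5.** *Fix $i\in S$ and condition on the bits and the rows of $\Lambda$ with index other than $i$. Then (7) holds with $\gamma=\gamma_i$ and $b$ equal to the $i$th row of $\Lambda$.*

**Step 3: Bounding the off-diagonal part.** We have $\sum_{j\notin S}T_{ij}\omega_{ij}=\frac12M\epsilon\,\gamma_i\sum_j|T_{ij}|\Lambda_{ij}$ for $i\in S$. Apply Lemma 4 to each row conditionally, and then use (8) and (9). Under the prior, every estimator satisfies

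$$
\mathbb EN(\hat\Omega-\Omega)\ge\frac{M\epsilon}{12}\sum_{S\times S^c}|T_{ij}|\,\mathbb E\Lambda_{ij}\ge cM\epsilon\sum_{i\ne j}|T_{ij}A_{ij}| .
$$

**Step 4: Bounding the diagonal part.** Now use the prior $\Omega=\frac M2\operatorname{diag}(1+\kappa\gamma_i/\sqrt n)$. The Kullback–Leibler divergence between sample distributions that differ in one bit is at most one. The two-point bound gives $\mathbb E|\hat\omega_{ii}-\omega_{ii}|\ge cM/\sqrt n$. Since $|A_{ii}|\sqrt{\log(e/\theta)}\le1$, (9) yields

$$
\mathbb EN(\hat\Omega-\Omega)\ge cM\epsilon\sum_i|T_{ii}A_{ii}| .
$$

The sums in Steps 3 and 4 add up to at least $N(A)$. Taking the larger bound and squaring proves the theorem. ∎

### 4.3 Lower Bound for the Cost of Adaptation

Two requirements conflict. For some losses, a tailored estimator is nearly unbiased on a prescribed graph. An estimator with reasonable Frobenius risk, however, must discard most weak edges of an unknown graph.

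For a nonzero binary matrix $B$ with at most $m$ ones per line, define the sign-invariant norm

$$
N_B(A)=\max_{\eta,\zeta\in\{\pm1\}^p}\sum_{i,j}\eta_i\zeta_jB_{ij}A_{ij}.
$$

Also let $N_{ij}(A)=|A_{ij}|$, which is an operator norm.

**Lemma 6.** *For all $i,j$ and all such $B$, we have $R^*_{N_{ij}}\le CM^2/n$ and $R^*_{N_B}\le CM^2p^2k/n$.*

The first bound is a version of the entrywise rate of Ren et al. (2015). The second is smaller by a factor $k$ than the bound obtained by adding entrywise errors.

**Lemma 7.** *Let $|S|=\lfloor p/2\rfloor$, $\pi_{ij}=m/(4p)$ on $S\times S^c$, and $\epsilon=\kappa\tau$. Draw $B\sim Q_\pi$, and let $X$ be the sample with precision matrix $\Omega(B)$. Then*

$$
\mathbb E\|B\|_F^2\ge pm/40,\qquad\mathbb E\|\mathbb E(B\mid X)\|_F^2\le p/\log p .
$$

**Proof of Theorem 1.** Theorems 3 and 4 show that truncated MCLIME attains both upper bounds.

For the lower bounds, suppose that an estimator has $R_N(\hat\Omega)\le\rho^2R_N^*$ for every $N$ in the family considered. Necessarily $\rho\ge1$. Use the prior of Lemma 7, and let $\hat B$ be the restriction of $2\hat\Omega/(M\epsilon)$ to $S\times S^c$.

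Both families contain $\|\cdot\|_{1\to2}$, the largest Euclidean norm of a column, for which $\phi_N\le\sqrt k$. By (3), $\mathbb E\|\hat B-B\|_F^2\le C\rho^2pk$, and so $\mathbb E\|\hat B\|_F^2\le C\rho^2pk$. Lemma 7 gives

$$
\mathbb E\langle B,\hat B\rangle=\mathbb E\langle\mathbb E(B\mid X),\hat B\rangle\le C\rho\,p\sqrt{k/\log p}.
$$

Writing $\|B\|_F^2=\langle B,\hat B\rangle+\langle B,B-\hat B\rangle$, we obtain

$$
\frac{pm}{40}\le C\rho\,p\sqrt{\frac{k}{\log p}}+\frac{2}{M\epsilon}\,\mathbb E\langle B,\Omega(B)-\hat\Omega\rangle. \tag{10}
$$

For $\mathcal N_{\rm op}$, condition on $B$ and bound the inner product by a sum of at most $pm$ losses $N_{ij}$. By Lemma 6, the last term of (10) is at most $C\rho\,pk/\sqrt{\log p}$. Hence $\rho^2\ge c\log p$.

For $\mathcal N_{\rm sign}$, bound the inner product by the loss $N_B$ instead. The assumed risk ratio applies to every $N_B$, including the one indexed by the true graph. The last term of (10) is now at most $C\rho\,p\sqrt{k/\log p}$. Hence $\rho^2\ge ck\log p$. ∎

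**Remark 3.** Theorem 1 remains true if degenerate seminorms are excluded. The estimators used for Lemma 6 have uniformly bounded entries. Their bounds therefore survive adding a sufficiently small multiple of $|\cdot|_\infty$ to $N_B$, or a sufficiently small cube to the sets $K_1,K_2$ that define $N_{ij}$.

## 5 Explicit Rates and Comparison with ACLIME

**Theorem 5.** *Let $N=\|\cdot\|_{u\to v}$ with $1\le u,v\le\infty$, and put $d=1/u-1/v$. Then (3) holds with*

$$
\phi_N=\max\{k^{1/v},\ k^{1-1/u},\ k^{1-2d},\ kp^{-d}\}. \tag{11}
$$

*Moreover, $R_N^*\asymp M^2\phi_N^2\log p/n$ whenever $(1/u,1/v)$ lies outside the open triangle with vertices $(0,0)$, $(1,1)$ and $(2/3,1/3)$.*

The four terms correspond to errors spread over one column, one row, a block of side $k^2$, and the whole matrix. ACLIME can miss a block of side only about $k$, and this determines its rate when $u\le v$.

**Proposition 1.** *Let $M=2$, and run ACLIME with a fixed tuning constant of at least $3$. For all large $n$, its maximum risk under $\|\cdot\|_{u\to v}$ is at least $ck^{2-2d}\log p/n$, and its worst risk ratio over $\mathcal N_{\rm op}$ is at least $ck$.*

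When $1<u<v<\infty$, the quantity $k^{1-d}$ exceeds (11) by a power of $k$. Table 1 gives examples. The matching upper bounds for ACLIME follow from the two bounds in Remark 2 by interpolation.

| Loss | Minimax risk, attained by MCLIME | ACLIME |
|---|---|---|
| $\ell_w\to\ell_w$ | $k^2$ | $k^2$ |
| $\ell_1\to\ell_2$ | $k$ | $k$ |
| $\ell_2\to\ell_4$ | $k$ | $k^{3/2}$ |
| $\ell_{3/2}\to\ell_3$ | $k^{2/3}$ | $k^{4/3}$ |
| $\ell_{4/3}\to\ell_4$ | $k^{1/2}$ | $k$ |

*Table 1: Orders of the maximum risks for $M=2$, in units of $\log p/n$.*

## 6 Discussions

The two families in Theorem 1 differ in how much a loss can encode. An operator norm tests the error against rank-one matrices, which are described by a bounded number of parameters per line. All these tests can be enforced together at a logarithmic cost. A general sign-invariant norm can encode a whole graph of degree $k$, and then no estimator improves on the elementary bound (6) in the worst case.

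The polynomial cost does not depend on the labels of the variables. Replace $N_B$ by its maximum over row and column permutations. This norm is at most $p\sqrt m\,g$ for the dictionary in Section 7.4, so Lemmas 1 and 2 bound its minimax risk by $CM^2p^2k\tau^2$. Then (10) gives a cost of at least $ck$ over the norms invariant under all signed permutations.

There is reason to doubt that the gains in Table 1 are available in polynomial time. An estimator with $\ell_u\to\ell_v$ error $o(Mk^{1-d}/\sqrt n)$ would distinguish $\frac M2I$ from $\frac M2(I-\epsilon\mathbf 1_J\mathbf 1_J^T)$, with $J$ unknown, $|J|=m$ and some $\epsilon=o(n^{-1/2})$. This is sparse principal component detection at signal strength $o(k/\sqrt n)$, which is believed to be hard; see Berthet and Rigollet (2013) and Brennan and Bresler (2019). We do not claim a hardness theorem here.

Inside the triangle of Theorem 5, the minimax risk is determined only within a factor $\log p$. Its exact logarithmic order remains open.

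## 7 Proofs

### 7.1 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** In distribution, $U=\Sigma^{1/2}W\Sigma^{-1/2}$, where $W=(n-1)^{-1}\sum_{l<n}(Z_lZ_l^T-I)$ and the $Z_l$ are independent standard Gaussian vectors. Thus $\langle T,U\rangle=\langle T',W\rangle$, where $T'$ is the symmetric part of $\Sigma^{1/2}T\Sigma^{-1/2}$. The Frobenius and spectral norms of $T'$ are at most $\sqrt{M_1}$ times those of $T$.

After diagonalizing $T'$, Bernstein's inequality for centered chi-square variables gives

$$
\mathbb P\Big\{|\langle T,U\rangle|>C_0\Big(\|T\|_F\sqrt{\frac xn}+\|T\|_2\frac xn\Big)\Big\}\le2e^{-x},\qquad x>0, \tag{12}
$$

where $C_0$ depends only on $M_1$. Apply this to $T^\flat$ for $T\in\mathcal T_s$, with $x=10s\log p$. The threshold is at most $14C_0\tau\sqrt s$. The total failure probability is at most $2\sum_{s\ge1}p^{-3s}\le p^{-2}$. ∎

**Proof of Lemma 2.** The true matrix is feasible in both steps. Each column of $\tilde\Omega$ therefore has $\ell_1$ norm at most that of the corresponding column of $\Omega$. By (4), $|\tilde\Omega-\Omega|_\infty\le t:=2M\lambda$.

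Let $\omega$ be a column of $\Omega$, let $h$ be the corresponding column of $\tilde\Omega-\Omega$, and put $J=\{i:|\omega_i|>t\}$. From $|\omega+h|_1\le|\omega|_1$ we get

$$
|h|_1\le2|h_J|_1+2|\omega_{J^c}|_1\le4c_{n,p}t^{1-q}\le16Mk\lambda .
$$

Step 2 gives $\|\hat\Omega-\tilde\Omega\|_1\le\|\Omega-\tilde\Omega\|_1\le\min(2M,16Mk\lambda)$. This proves the first and third claims.

By Birkhoff's theorem, a matrix with absolute line sums at most one is a convex combination of signed permutation matrices. The invariance of $g$ thus implies

$$
\max\{g(FA),g(AF)\}\le\|F\|_1\,g(A)\qquad\text{for symmetric }F. \tag{13}
$$

Apply (13) to (4) with $A=\hat\Omega$, and use $g(U^T)=g(U)$. This gives $g(\hat\Omega-\Omega)\le M\lambda+3M\lambda$. ∎

### 7.2 Proof of Lemma 3 and Theorems 2 and 3

**Proof of Lemma 3.** The hypotheses are invariant under sign changes of lines, and they imply $|A|_\infty\le1$. By (2) and homogeneity, it suffices to show that

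$$
x^TAy\le12\,\Gamma,\qquad\Gamma:=\max_{H\in\mathcal A_k}x^THy,
$$

for nonnegative $x,y$ with $|x|_\infty=|y|_\infty=1$. Note that $\Gamma\ge1$, because every $e_ie_j^T$ lies in $\mathcal A_k$.

*Splitting $xy^T$.* Maximize $x^THy$ over nonnegative $H$ with rows of Euclidean norm at most one and line sums at most $k$. The value is at most $\Gamma$. The line sum constraints hold strictly at $H=0$, so Lagrange duality provides $a',b'\ge0$ with

$$
k(|a'|_1+|b'|_1)+\sum_i\Big\{\sum_j(x_iy_j-a'_i-b'_j)_+^2\Big\}^{1/2}\le\Gamma .
$$

Exchanging the roles of rows and columns provides $a'',b''$ with the analogous bound. Put

$$
a_i=\min(a_i'+a_i'',1),\qquad b_j=\min(b_j'+b_j'',1),\qquad W_{ij}=(x_iy_j-a_i-b_j)_+ .
$$

Then $W$ is dominated entrywise by both of the earlier matrices of positive parts. Hence $k(|a|_1+|b|_1)\le2\Gamma$, and the Euclidean norms of the $2p$ lines of $W$ sum to at most $2\Gamma$. Since $0\le x_iy_j-W_{ij}\le a_i+b_j$,

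$$
\langle xy^T-W,A\rangle\le k(|a|_1+|b|_1)\le2\Gamma .
$$

*Rounding.* Round $x,y$ down and $a,b$ up to multiples of $p^{-2}$, and let $W'$ be the resulting matrix. Then $0\le W_{ij}-W'_{ij}\le4p^{-2}$, so $\langle W-W',A\rangle\le4\le4\Gamma$.

*Summing over scales.* Order the $2p$ lines of $W'$ by their Euclidean norms $r_1\ge\dots\ge r_{2p}$. Let $W^{(l)}$ retain the entries of $W'$ whose row and column are both among the first $2^l$ lines. Then $W^{(0)}=0$, and $W'$ is the sum of $V_l=W^{(l+1)}-W^{(l)}$ over $l\ge0$ with $2^l<2p$.

Every nonzero entry of $V_l$ lies on a line whose position is in $(2^l,2^{l+1}]$. Therefore $\|V_l\|_F\le2^{l/2}r_{2^l}$.

Moreover, $V_l$ has the form (5) with $s=\min(2^{l+1},2p)$. To see this, set $x_i,y_j$ to zero beyond the first $s$ lines, and let $f_i,h_j$ mark the lines whose position exceeds $2^l$. The hypothesis now gives

$$
\langle W',A\rangle\le\sum_l2^{(l+1)/2}\|V_l\|_F\le\sqrt2\sum_l2^lr_{2^l}\le2\sqrt2\sum_ir_i\le6\Gamma .
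$$

The three bounds add up to $12\Gamma$. ∎

**Proof of Theorems 2 and 3.** Put $\Delta=\hat\Omega-\Omega$ and suppose that $g(U)\le\lambda$. For $T\in\mathcal T_s$, the singular values removed in forming $T^\flat$ sum to at most $\tau\sqrt s\,\|T\|_F^2\le\tau\sqrt s$. Since $\|\Delta\|_2\le\|\Delta\|_1\le4M$, Lemma 2 gives

$$
\langle T,\Delta\rangle\le\sqrt s\,\{g(\Delta)+\tau\|\Delta\|_2\}\le8M\lambda\sqrt s .
$$

Thus $\Delta/(32M\lambda)$ satisfies the hypotheses of Lemma 3. That lemma and (6), together with Lemma 1, prove Theorem 2.

Truncation has no effect on this event. On its complement, the error of the truncated estimator lies in $4M\mathcal A_k$. The complement therefore contributes at most $16M^2\phi_N^2p^{-2}\le16M^2\phi_N^2\tau^2$ to the risk. ∎

### 7.3 Proof of Lemmas 4 and 5

**Proof of Lemma 4.** Put $\bar f=\mathbb Ef_b$ and $w=f_0/(f_0+\bar f)$. Since $w\le1$ and $f_0\ge w\bar f$,

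$$
2\,\mathbb E|\hat\psi-\gamma t^Tb|\ge\mathbb E\int wf_b\big(|\hat\psi|+|\hat\psi-t^Tb|\big)\ge\sum_jt_j\,\mathbb P(b_j=1)\,\mathbb E\Big[\int wf_b\ \Big|\ b_j=1\Big].
$$

Now $w=1/(1+\bar f/f_0)$, and $z\mapsto1/(1+z)$ is convex. By Jensen's inequality and (7), each conditional expectation is at least $1/3$. ∎

We use the following Gaussian integral twice. If $f_0,f_1,f_2$ are the densities of $n$ centered observations with precision matrices $\Omega_0,\Omega_1,\Omega_2$, and $\Omega_1+\Omega_2-\Omega_0\succ0$, then

$$
\int\frac{f_1f_2}{f_0}=\left\{\frac{\det\Omega_1\det\Omega_2}{\det\Omega_0\det(\Omega_1+\Omega_2-\Omega_0)}\right\}^{n/2}. \tag{14}
$$

This expression is scale invariant, so we drop the factor $M/2$ when applying it.

**Proof of Lemma 5.** Let $B_0$ be $B$ with row $i$ set to zero, and put $\Omega_0=I+\epsilon(B_0+B_0^T)$. With absolute values taken entrywise, define

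$$
G=\sum_{r\ge0}\epsilon^r|B_0+B_0^T|^r .
$$

This matrix is symmetric and nonnegative, has row sums at most $2$, and dominates $|\Omega_0^{-1}|$ entrywise.

Let $h,h'$ be the vectors $b,b'$ with the signs $\operatorname{sgn}(T_{ij})$ attached. The density $f_b$ has precision matrix $\Omega_0+\epsilon(e_ih^T+he_i^T)$. Since $\Omega_0e_i=e_i$ and $h_i=0$, its determinant is $(1-\epsilon^2h^T\Omega_0^{-1}h)\det\Omega_0$. Put

$$
x=\epsilon^2h^T\Omega_0^{-1}h,\qquad y=\epsilon^2h'^T\Omega_0^{-1}h',\qquad z=\epsilon^2h^T\Omega_0^{-1}h' .
$$

Each has absolute value at most $2\epsilon^2m\le1/32$. Also $nxy\le4n\epsilon^4m^2\le4\kappa^4$ by (1). Writing $\alpha=n\epsilon^2$, we get from (14)

$$
\int\frac{f_bf_{b'}}{f_0}=\Big(1+\frac{xy+2z}{1-x-y-2z}\Big)^{n/2}\le\exp(4\kappa^4+2\alpha\,b^TGb'). \tag{15}
$$

Let $\pi_i$ denote row $i$ of $\pi$, so that $|\pi_i|_\infty\le|\pi_i|_2\le\theta$. The vector $b'$ consists of independent Bernoulli variables conditioned on a decreasing event. So do the other coordinates of $b$, given $b_j=1$. By the inequality of Harris (1960), such conditioning cannot increase the mean of an increasing function.

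A Bernoulli$(r)$ variable has moment generating function at most $\exp(rte^t)$ at $t\ge0$. The entries of $2\alpha Gb$ are at most $4\alpha$, so

$$
\mathbb E_{b'}\exp(2\alpha\,b^TGb')\le\exp(2\alpha e^{4\alpha}\,b^TG\pi_i).
$$

With $\ell=\log(e/\theta)$ we have $\alpha e^{4\alpha}\theta\le\kappa^2\ell e^{1-\ell/2}\le2\kappa^2\le1/32$. Hence the entries of $2\alpha e^{4\alpha}G\pi_i$ are at most $1/8$. Given $b_j=1$, the mean of the right side above is therefore at most

$$
\exp\big(1/8+4\alpha e^{4\alpha}\pi_i^TG\pi_i\big)\le\exp\big(1/8+8\alpha e^{4\alpha}\theta^2\big)\le e^{3/8}.
$$

Since $\exp(4\kappa^4+3/8)<2$, (15) proves (7). ∎

### 7.4 Proof of Lemmas 6 and 7

**Proof of Lemma 6.** Use a dictionary tailored to $B$. Let $\mathcal T_p$ consist of all signed row and column permutations of $B/\sqrt{pm}$ and of its transpose. Keep $\mathcal T_1$, and leave the other sets empty. The set $\mathcal T_p$ has at most $2(2p)^{2p}\le p^{7p}$ elements.

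Each element of $\mathcal T_p$ has spectral norm at most $\sqrt{m/p}\le1/(\tau\sqrt p)$, so $T^\flat=T$. Consequently $N_{ij}\le g$ and $N_B\le p\sqrt m\,g$.

Let $\hat\Omega$ be the truncated estimator for this dictionary, and put $\hat U=\Sigma^*\hat\Omega-I$ and $\Delta=\hat\Omega-\Omega$. Apply the one-step correction $\hat\Omega^d=\hat\Omega-\hat\Omega\hat U$, as in Janková and van de Geer (2015). By (4),

$$
\hat\Omega^d-\Omega=-U^T\Omega-(U^T\Delta+\Delta\hat U). \tag{16}
$$

On the event $g(U)\le\lambda$, Lemma 2, (13) and (1) give

$$
g(U^T\Delta+\Delta\hat U)\le2\lambda\|\Delta\|_1\le CMk\tau^2\le CM/\sqrt n .
$$

For the leading term, note that $\langle T,U^T\Omega\rangle=\langle\Omega T^T,U\rangle$ and $\|\Omega\|_2\le M$. Then (12) gives $\mathbb EN_{ij}^2(U^T\Omega)\le CM^2/n$. The norm $N_B$ is a maximum over at most $4^p$ test matrices, each with Frobenius norm at most $\sqrt{pm}$ and spectral norm at most $m$. A union bound in (12), followed by integration, gives

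$$
\{\mathbb EN_B^2(U^T\Omega)\}^{1/2}\le CM\big(p\sqrt{m/n}+pm/n\big)\le CMp\sqrt{m/n}.
$$

Finally, either $\hat\Omega=0$, or $\|\hat\Omega\|_1\le3M$ and $|\hat U|_\infty\le\lambda$. So $|\hat\Omega^d-\Omega|_\infty\le CM$ always. The event $g(U)>\lambda$ therefore adds at most $CM^2p^{-2}$ and $CM^2m^2$ to the two risks. Both terms are within the stated bounds. ∎

**Proof of Lemma 7.** The first claim follows from (8) and $|S||S^c|\ge p^2/5$.

For the second, fix $(i,j)\in S\times S^c$ and reveal all other entries of $B$. By Jensen's inequality, this can only increase the second moment of the posterior mean of $B_{ij}$. The entry is now either zero or Bernoulli$(r)$, with $r=m/(4p)$. In the latter case, let $f_0,f_1$ be the two sample densities. The second moment is

$$
\int\frac{r^2f_1^2}{rf_1+(1-r)f_0}\le2r^2\int\frac{f_1^2}{f_0}.
$$

Let $\nu_l$ be the eigenvalues of $\Omega_0^{-1/2}(\Omega_1-\Omega_0)\Omega_0^{-1/2}$ for the corresponding precision matrices. Since $\|\Omega_0^{-1}\|_2\le8/7$, we have $|\nu_l|\le1/4$ and $\sum_l\nu_l^2\le3\epsilon^2$. By (14),

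$$
\int\frac{f_1^2}{f_0}=\prod_l\Big(1+\frac{\nu_l^2}{1+2\nu_l}\Big)^{n/2}\le e^{3n\epsilon^2}=p^{3\kappa^2}.
$$

The sum over all entries is at most $k^2p^{3\kappa^2}$. This is at most $p/\log p$, because $k^2\log p\le n\le p^{1-3\kappa^2}$. ∎

### 7.5 Proof of Theorem 5 and Proposition 1

**Proof of Theorem 5.** To bound $\phi_N$ from above, it suffices to consider nonnegative $A\in\mathcal A_k$. If the rows of $A$ have Euclidean norm at most one, then

$$
\|A\|_{1\to\infty}\le1,\quad\|A\|_{2\to\infty}\le1,\quad\|A\|_{\infty\to\infty}\le k,\quad\|A\|_{1\to1}\le k,\quad\|A\|_{\infty\to1}\le kp .
$$

In the coordinates $(1/u,1/v)$, the segments from $(1,1)$ to $(1/2,0)$ and to $(0,0)$ divide the unit square into three triangles. By the Riesz–Thorin theorem, $\log\|A\|_{u\to v}$ is convex in these coordinates. This gives the bounds $k^{1/v}$, $k^{1-2d}$ and $kp^{-d}$ on the three triangles. If the columns have norm at most one instead, transposition replaces $k^{1/v}$ by $k^{1-1/u}$.

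The first two terms of (11) are attained by a column and by a row of $k$ ones. The last two are attained by an $s\times s$ block with entries $k/s$, for $s=k^2$ and $s=p$. This proves (11).

Outside the stated open triangle, the maximum in (11) is attained by its first, second or fourth term. For the fourth, apply Theorem 4 to the block with $s=p$, for which $\theta=k/\sqrt p\le p^{-(1-1/\beta)/2}$. By transposition and the inequality $\|\cdot\|_{u\to v}\ge\|\cdot\|_{1\to v}$, it remains to prove the lower bound $cM^2\tau^2k^{2/v}$ under $\|\cdot\|_{1\to v}$.

Use the prior of Lemma 7, and define $\hat B$ as in the proof of Theorem 1. At the cost of a factor two in the error, replace $\hat B$ by a nearest matrix in the support of the prior. Then $\hat B$ is binary and $\|\hat B\|_F^2\le pm$. The number $H\le2pm$ of entries in which $\hat B$ and $B$ differ satisfies

$$
\mathbb EH\ge\mathbb E\langle B,B-\hat B\rangle\ge pm/40-p\sqrt{m/\log p}\ge pm/80
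$$

once $p$ exceeds an absolute constant. Some column contains at least $H/p$ differences, so $\|\hat B-B\|_{1\to v}\ge(2m)^{1/v}H/(2pm)$. Taking expectations gives the required bound. For bounded $p$, it already follows from (3). ∎

**Proof of Proposition 1.** Take $\Omega=I+\kappa\tau(B+B^T)$, where $B$ is an off-diagonal $m\times m$ block of ones. The Neumann series gives $|\Sigma-I|_\infty\le\tau/7$, and (1) implies $\tau\to0$.

For $i\ne j$, the entry $\sigma^*_{ij}$ is distributed as an average of $n-1$ independent products of Gaussian variables, each product having variance $1+o(1)$. Bernstein's inequality gives

$$
\mathbb P(|\sigma^*_{ij}-\sigma_{ij}|>2.5\tau)\le2p^{-25/8+o(1)} .
$$

Thus, with probability tending to one, all off-diagonal entries of $\hat\Sigma=\Sigma^*+I/n$ are at most $2.75\tau$ in absolute value, and its diagonal entries are uniformly $1+o(1)$. We work on this event.

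Let $\delta_0\ge3$ be the tuning constant. In each of its two passes, ACLIME finds column $j$ by minimizing $|b|_1$ subject to

$$
|(\hat\Sigma b-e_j)_i|\le\delta_0\tau w_{ij}\qquad\text{for all }i .
$$

In the first pass, $w_{ij}=\max(\sigma^*_{ii},\sigma^*_{jj})b_j$. In the second, $w_{ij}=(\sigma^*_{ii}\breve\omega_{jj})^{1/2}$, where on our event $\breve\omega_{jj}$ is the diagonal entry found in the first pass.

In either pass, one side of the $j$th constraint reads $\sum_i\alpha_ib_i\ge1+o(1)$, with $\alpha_j=1+o(1)$ and $\max_{i\ne j}|\alpha_i|=o(1)$. The unique $\ell_1$ minimizer under this inequality alone is $(1+o(1))e_j$. It satisfies all the other constraints, since $2.75<\delta_0$. Applying this argument to the two passes in turn shows that ACLIME is diagonal.

Its error therefore contains the block $-\kappa\tau B$, whose $\ell_u\to\ell_v$ norm is $\kappa\tau m^{1-d}$. This proves the first claim. For the second, let $N$ be the spectral norm of that fixed block. Then $\phi_N\le\sqrt m$, so $R_N^*\le Cm\tau^2$, whereas ACLIME has risk at least $cm^2\tau^2$. ∎
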